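# Tight Parameter Robustness for Online Flow Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

One predicted weight per node suffices to route online demand almost optimally to the sink of a capacitated DAG. We ask how accurate these weights must be. If every weight is within a factor $\eta$ of its correct value and the DAG has depth $d$, the known guarantee decays like $\eta^{-2d}$.

We show that the optimal competitive ratio is governed by $\tau=\sqrt d\,\min\{1,\ln\eta\}$. It is $1-\Theta(\tau)$ for $\tau\le1$ and $\Theta(1/\log 2\tau)$ for $\tau\ge1$. We also determine the optimal ratio when the error is averaged along an optimal flow. Our lower bounds hold for all randomized fractional algorithms. They also settle the ratio without predictions, which is $\Theta(1/\log 2d)$.

## 1 Introduction

An online algorithm with predictions should perform well when they are correct and degrade slowly when they are not. For bipartite allocation problems, tight bounds on this degradation are known in several settings [5, 8, 9]. In a network, a unit of flow consults the prediction at every hop, so errors have many chances to compound. This paper determines how much they do.

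**Online Flow Allocation Problem:** This problem was introduced by Lavastida, Moseley, Ravi and Xu [9]. A DAG with node capacities and a sink $t$ is known in advance. Impressions arrive in adversarial order, each with edges to some of the nodes. On each arrival, the algorithm irrevocably sends a fractional flow of value at most one from the impression to $t$. The objective is the total flow delivered. Depth one is online fractional matching.

**Errors in Deep Networks:** Lavastida et al. prove that every instance has node weights for which splitting flow proportionally is $(1-\epsilon)$-optimal. If the predicted weights are off by a factor of at most $\eta$, they obtain the ratio
$$\max\Big\{\frac{1-\epsilon}{\eta^{2d}},\ \frac1{d+1}\Big\}.$$
Online packing algorithms improve the second term to $\Omega(1/\log d)$ by ignoring the prediction [3, 14]. To certify a constant ratio, these bounds need every weight to have relative error $O(1/d)$. Is that much accuracy necessary, and what can be achieved with less?

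### 1.1 Overview of Results

Throughout, let
$$\delta=\min\{1,\ln\eta\},\qquad \tau=\delta\sqrt d .$$

**Theorem 1 (Uniform Error – Informal).** *Suppose the predicted weights are within a known factor $\eta$ of optimal weights.*

1. *(Small Errors) For $\tau\le1$, the optimal competitive ratio is $1-\Theta(\tau)$. (Theorems 3 and 7)*
2. *(Large Errors) For $\tau\ge1$, it is $\Theta(1/\log 2\tau)$. (Theorems 4 and 7)*
3. *(No Predictions) Without predictions, it is $\Theta(1/\log 2d)$. (Theorems 4 and 7)*

The critical relative error is therefore $1/\sqrt d$. Below this scale the weights are nearly as good as exact ones. Above it the ratio decays only logarithmically. For any fixed $\eta>1$, the weights give no asymptotic advantage over having no prediction.

The parameter $\eta$ is a maximum over all nodes, whereas learning procedures usually control an average. We therefore also consider a measure $\Lambda$ that counts, in a smoothed sense, the wrong turns the prediction suggests to a typical unit of optimal flow.

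**Theorem 2 (Average Error – Informal).** *Suppose the average error is at most a known value $\Lambda$. The optimal competitive ratio is $1-\Theta(\sqrt\Lambda)$ for $\Lambda\le1$, and $\Theta(1/\min\{\Lambda,\log 2d\})$ for $\Lambda\ge1$. (Theorems 6 and 7)*

In particular, bounded average error gives a constant ratio in networks of any depth. Our algorithms are deterministic and use polynomially many arithmetic operations. They need no assumption on the capacities, and the optimum need not route every impression.

### 1.2 Related Work

**Algorithms with Predictions:** Proportional weights originate with Agrawal et al. [1]. Lattanzi et al. [8] used them as predictions for restricted assignment and obtained a tight $\Theta(\log\eta)$ dependence on the error. Li and Xian [11] and Cohen and Panigrahi [5] extended the approach to unrelated machines and other objectives. See [4, 10, 12] for bipartite matching with predictions. All of these results concern one layer of resources.

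The closest work is [9]. Besides the bound above, it gives an adaptive algorithm with loss $O(\epsilon+\log\eta)$ for depth one, assuming that all impressions can be assigned. Its $1/(d+1)$ impossibility result applies only to deterministic integral algorithms. Our Algorithm 1 is a form of its procedure for avoiding blocked nodes, with a new analysis.

**Online Routing and Packing:** Logarithmic guarantees go back to Awerbuch, Azar and Plotkin [2] and Buchbinder and Naor [3]. For fractional packing of sets of size $d$, the optimal ratio is $(1+o(1))/\ln d$ [14]. The hard instances in these works let different requests use a resource in different ways. With a single sink, every request that reaches a node has the same continuations, so a different construction is needed.

**Other Related Work:** We borrow several ideas.

- Exponentially growing tolls come from [2].
- Decomposing a walk at its last visit to a set is standard for Markov chains.
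- Bounded likelihood ratios also accumulate at a square-root rate in advanced composition for differential privacy [6].
- Our hard network is a variant of the diamond graphs of Imase and Waxman [7]. Its analysis is analogous to the decay of projections of random Cantor sets [13].

## 2 Flow Allocation with Erroneous Predictions

The DAG has node set $V\cup\{t\}$. Every $v\in V$ can reach $t$ and has capacity $C_v>0$. An infinite capacity stands for any number exceeding the number of impressions. The depth $d$ is the largest number of nodes of $V$ on a path. For a node or impression $u$, let $N_u\neq\emptyset$ be its set of out-neighbors.

**Rules:** A *rule* $P$ gives each node or impression $u$ a distribution $P_u$ on $N_u$. Write $P_ug=\sum_vP_u(v)g(v)$. Weights $\alpha$ define the rule $P_u(v)\propto\alpha_v$.

The value $R(P,I)$ of a rule on an instance $I$ is defined as in [9]. Each impression $i$ splits one unit according to $P_i$. A node $v$ that receives $\mathrm{Alloc}_v$ splits $\min\{\mathrm{Alloc}_v,C_v\}$ according to $P_v$. Then $R(P,I)$ is the amount that reaches $t$.

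The prediction is a rule $Q$ that is positive on every edge. For an impression $i$, the algorithm learns $Q_i$ when $i$ arrives.

**Uniform Error:** Two distributions are *$\eta$-close* if one arises from the other by multiplying each probability by a number in $[1/\eta,\eta]$ and renormalizing. Any two distributions are $\infty$-close. Two rules are $\eta$-close if they are $\eta$-close at every $u$.

Weight vectors within a factor $\eta$ of each other define $\eta$-close rules. This remains true for the variant used in [9] on non-layered DAGs, which raises weights to powers in $(0,1]$.

**Average Error:** Let $f$ be a feasible flow of value $|f|>0$ that carries $f_u$ through $u$. It defines the rule $P^f_u(v)=f_{uv}/f_u$, chosen arbitrarily where $f_u=0$. Induction in topological order gives $R(P^f,I)\ge|f|$. Put
$$\Lambda(f)=\frac1{|f|}\sum_u f_u\,h^2(P^f_u,Q_u),\qquad h^2(p,q)=\frac12\sum_v\big(\sqrt{p(v)}-\sqrt{q(v)}\big)^2 .$$
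The squared Hellinger distance $h^2$ is at most the total variation distance and at most half the KL divergence. Our guarantees therefore also hold for these two measures of error.

### 2.1 The Bounds in Context

In Theorem 1, the promise is that some rule $\eta$-close to $Q$ has value $\mathrm{OPT}$. In Theorem 2, it is that some maximum flow has $\Lambda(f)\le\Lambda$. Our algorithms compete with every close rule or flow, so a $(1-\epsilon)$-optimal one costs only a factor $1-\epsilon$.

| Setting | Previous guarantee | Optimal ratio (this paper) |
|---|---|---|
| $\tau\le1$ | $\eta^{-2d}$ [9], or $\Omega(1/\log 2d)$ [3] | $1-\Theta(\tau)$ |
| $\tau\ge1$ | $\Omega(1/\log 2d)$ [3] | $\Theta(1/\log 2\tau)$ |
| $\Lambda\le1$ | $\Omega(1/\log 2d)$ [3] | $1-\Theta(\sqrt\Lambda)$ |
| $\Lambda\ge1$ | $\Omega(1/\log 2d)$ [3] | $\Theta(1/\min\{\Lambda,\log 2d\})$ |

**Relationship to Instance Robustness:** Suppose weights are $(1-\epsilon)$-optimal for an instance whose type counts differ from those of $I$ by $\gamma$ in $\ell_1$. By [9], their rule $P^*$ satisfies $R(P^*,I)\ge(1-\epsilon)\mathrm{OPT}-2\gamma$. Theorems 3 and 4 therefore tolerate errors in the instance and in the weights at the same time.

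**Paper Organization:** Sections 3–6 state the results and give technical overviews. Appendices A–D contain the algorithms and full proofs.

## 3 Uniform Errors: The Square-Root Bound

**Theorem 3.** *There is an online algorithm, which does not know $\eta$, such that for every instance $I$ and every rule $P^*$ that is $\eta$-close to $Q$,*
$$\mathrm{ALG}\ge\frac{R(P^*,I)}{(1+2\tau)^2}.$$

**Technical Overview:** The algorithm follows $Q$ and avoids blocked nodes. Let $S$ be the set of nodes it saturates. The usual analysis pays the full capacity of $S$ and loses a factor $d$.

We instead weight each $v\in S$ by the probability that a $P^*$-walk from $v$ escapes to the sink without meeting $S$ again. Along a $P^*$-walk, these probabilities sum to at most one in expectation. The algorithm's walks are biased at each step. A quadratic potential absorbs the first-order effect of this bias and leaves an error of order $\delta^2$ per step.

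## 4 Uniform Errors: The Logarithmic Bound

**Theorem 4.** *Given $\eta\in(1,\infty]$, there is an online algorithm such that for every instance $I$ and every rule $P^*$ that is $\eta$-close to $Q$,*
$$\mathrm{ALG}\ge\frac{R(P^*,I)}{1+111\lceil\log_2(2\tau^2+2)\rceil}.$$

For $\eta=\infty$ the prediction is unused, and the theorem recovers the ratio $\Omega(1/\log2d)$. Knowledge of $\eta$ can be removed at a small cost.

**Corollary 5.** *For every $\beta\in(0,1]$, there is an algorithm that does not know $\eta$ and achieves, against every $\eta$-close rule, the ratio*
$$\frac{1-\beta}{(1+2\tau)^2}+\Omega\Big(\frac{\beta}{\log(\tau+4)\,(\log\log(\tau+4))^2}\Big).$$

We do not know whether the $\log\log$ factors are necessary.

**Technical Overview:** Cut the DAG into $O(1+\tau^2)$ blocks of depth about $1/\delta^2$. Within a block, the argument of Theorem 3 loses only a constant, so the block behaves like a single resource.

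We divide each capacity into logarithmically many tiers. A path pays one toll per block, exponential in the highest tier it uses there. A dynamic program steers the flow using distributions that are $\eta$-close to $Q$. This class contains $P^*$, yet it is narrow enough for the escape argument to apply.

## 5 Average Errors

**Theorem 6.** *For every instance and every feasible flow $f$, the following hold.*

1. *The algorithm of Theorem 3 has $\mathrm{ALG}\ge(1-4\sqrt{\Lambda(f)})\,|f|$.*
2. *For each integer $J\ge1$, Algorithm 3 with parameter $J$ has*
$$\mathrm{ALG}\ge\frac{1-48\Lambda(f)/J}{1+16J}\,|f|.$$

For $\Lambda\ge1$, taking $J=\lceil96\Lambda\rceil$ gives the ratio $\Omega(1/\Lambda)$. When $\Lambda>\log 2d$, we use Theorem 4 with $\eta=\infty$ instead.

**Technical Overview:** The prediction may now be completely wrong at a node. We allow each unit of flow $J$ free choices and have it follow $Q$ between them. This defines $J$ nested sets of nodes. A path of $f$ from a rejected impression must enter all of them. Each entry has a constant expected cost, paid either in prediction error or in capacity that the algorithm has filled.

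## 6 Lower Bounds

**Theorem 7.** *Fix $d$ and a randomized fractional online algorithm. There are instances of depth at most $d$ in which all predicted weights equal one, some weights $\alpha^*$ route every impression, and the following bounds hold.*

1. *Given $\eta>1$, the weights $\alpha^*$ lie in $[1,\eta]$. The expected ratio is at most $1-\tau/100$ if $\tau\le1$, and $O(1/\log2\tau)$ if $\tau\ge1$.*
2. *Given $\Lambda>0$, the flow of $\alpha^*$ has average error at most $\Lambda$. The expected ratio is at most $1-\sqrt\Lambda/8$ if $\Lambda\le1$, and $O(1/\min\{\Lambda,\log2d\})$ if $\Lambda\ge1$.*

The prediction in this theorem carries no information. Part 1 with $\eta=e$ therefore gives the bound $O(1/\log2d)$ for algorithms without predictions.

Call an algorithm *consistent* if it routes every impression whenever the predicted weights do. The algorithm of Theorem 3 is consistent. The next result shows that it is optimal among such algorithms up to a logarithmic factor, so Theorem 4 requires a different algorithm.

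**Theorem 8.** *For $\tau\ge1$, every consistent algorithm has ratio $O(\log(2\tau)/\tau^2)$ on some instance of depth at most $d$ and uniform error at most $\eta$.*

**Technical Overview:** A random walk of length $\ell$ turns a bias $\delta$ per step into a constant bias once $\ell\approx1/\delta^2$. Slightly different weights can thus operate a switch whose setting is hidden from the algorithm.

We place such switches in a recursive network with $k\approx\log\tau^2$ levels. The correct weights steer early flow away from later impressions, while the algorithm cannot anticipate where those impressions will be. Each level replaces a bound $a$ on its efficiency by $a-a^2/4$, which leaves $O(1/k)$.

## References

1. S. Agrawal, M. Zadimoghaddam, V. Mirrokni. Proportional allocation: simple, distributed, and diverse matching with high entropy. ICML 2018.
2. B. Awerbuch, Y. Azar, S. Plotkin. Throughput-competitive on-line routing. FOCS 1993.
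3. N. Buchbinder, J. Naor. Online primal-dual algorithms for covering and packing. *Math. Oper. Res.* 34(2), 2009.
4. D. Choo, B. Jin, Y. Shin. Learning-augmented online bipartite fractional matching. arXiv:2505.19252.
5. I. R. Cohen, D. Panigrahi. A general framework for learning-augmented online allocation. ICALP 2023.
6. C. Dwork, G. Rothblum, S. Vadhan. Boosting and differential privacy. FOCS 2010.
7. M. Imase, B. Waxman. Dynamic Steiner tree problem. *SIAM J. Discrete Math.* 4(3), 1991.
8. S. Lattanzi, T. Lavastida, B. Moseley, S. Vassilvitskii. Online scheduling via learned weights. SODA 2020.
9. T. Lavastida, B. Moseley, R. Ravi, C. Xu. Learnable and instance-robust predictions for online matching, flows and load balancing. ESA 2021; arXiv:2011.11743.
10. T. Lavastida, B. Moseley, R. Ravi, C. Xu. Using predicted weights for ad delivery. arXiv:2106.01079.
11. S. Li, J. Xian. Online unrelated machine load balancing with predictions revisited. ICML 2021.
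12. A. Lindermayr, N. Megow, L. Paul. Consistency-robustness tradeoffs for online bipartite allocation with multiple stages. arXiv:2609.15837.
13. Y. Peres, B. Solomyak. How likely is Buffon's needle to fall near a planar Cantor set? *Pacific J. Math.* 204(2), 2002.
14. T. Tröbst, R. Udwani. Almost tight bounds for online hypergraph matching. arXiv:2402.08775.

## A The Square-Root Bound for Uniform Errors

We first describe two ways of viewing flows as random walks.

**Phases.** Each of our algorithms works in phases. In a phase it specifies a random path from the current impression to $t$. It sends flow according to the law of this path until the impression is fully routed or some capacity, or tier of a capacity, becomes full. There are polynomially many phases, and the loads in each can be computed by dynamic programming.

**Killed walks.** Start one $P^*$-walk at each impression. On reaching $v$, let it survive with probability $\min\{1,C_v/\mathrm{Alloc}_v\}$. The expected number of walks departing from $v$ is at most $C_v$, and the expected number reaching $t$ is $R(P^*,I)$.

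### A.1 The Escape Lemma

**Lemma 9.** *If $p$ and $p'$ are $\zeta$-close, then every function $g$ satisfies $|p'g-pg|\le\sinh(\ln\zeta)\sqrt{\mathrm{Var}_p(g)}$.*

*Proof.* The ratio $r=p'/p$ has mean one under $p$ and lies in an interval $[a,\zeta^2a]$. Since $\mathbb E_p[(\zeta^2a-r)(r-a)]\ge0$,
$$\mathrm{Var}_p(r)\le(\zeta^2a-1)(1-a)\le\frac{(\zeta^2-1)^2}{4\zeta^2}=\sinh^2(\ln\zeta).$$
Now apply Cauchy–Schwarz to $p'g-pg=\mathrm{Cov}_p(r,g)$. ∎

Fix a rule $P^*$, sets $S\subseteq D\subseteq V$, and a set $Z\subseteq (V\cup\{t\})\setminus D$. In reverse topological order, define
$$e(u)=P^*_ug,\qquad g(v)=\begin{cases}e(v)&v\in D\setminus S,\\ 1&v\in Z,\\ 0&\text{otherwise.}\end{cases}$$
Thus $e(u)$ is the probability that a $P^*$-walk, after departing from $u$, stays in $D\setminus S$ until it reaches $Z$.

**Lemma 10 (Escape Lemma).** *Let $X_0,\dots,X_T$ be a random walk stopped at a time $T\ge1$, with $X_1,\dots,X_{T-1}\in D$. Suppose that:*

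- *given the past, each step from a node $u$ is drawn from a distribution $\zeta$-close to $P^*_u$, conditioned on a set containing $\{v\in N_u:g(v)>0\}$;*
- *at most $L$ steps start at nodes with more than one out-neighbor.*

*Then, with $x=\sqrt L\sinh(\ln\zeta)$,*
$$\mathbb E\Big[e(X_0)+\sum_{0<s<T}\mathbf 1_S(X_s)\,e(X_s)\Big]\le1+x+2x^2 .$$

*Proof.* Let $\chi=\sinh(\ln\zeta)$ and $\phi(z)=z+\lambda z^2$, where $\lambda>0$. Consider a step from $u=X_s$. Let $p$ be its distribution before conditioning, and let $\sigma^2=\mathrm{Var}_p(g)$.

Conditioning removes only outcomes with $\phi(g)=0$, so it cannot decrease the mean of $\phi(g)$. Also, $\phi$ is $(1+2\lambda)$-Lipschitz on $[0,1]$. By Lemma 9,
$$\begin{aligned}
\mathbb E[\phi(g(X_{s+1}))\mid\text{past}]&\ge\phi(pg)+\lambda\sigma^2\\
&\ge\phi(e(u))-(1+2\lambda)\chi\sigma+\lambda\sigma^2\\
&\ge\phi(e(u))-\frac{(1+2\lambda)^2\chi^2}{4\lambda}.
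\end{aligned}$$
If $u$ has one out-neighbor, then $\sigma=0$ and the last term can be omitted.

We have $\phi(e(X_0))\ge e(X_0)$. For $u\in D$ we have $\phi(e(u))\ge\phi(g(u))+\mathbf 1_S(u)e(u)$. Summing over the steps and using $\phi(g(X_T))\le1+\lambda$ bounds the expectation in the lemma by
$$1+\lambda+\frac{(1+2\lambda)^2x^2}{4\lambda}.$$
At $\lambda=x/(2\sqrt{1+x^2})$ this equals $1+x^2+x\sqrt{1+x^2}\le1+x+2x^2$. If $x=0$, let $\lambda\to0$. ∎

### A.2 The Algorithm

A node of $V$ is *blocked* if it is saturated or all its out-neighbors are blocked. The sink is never blocked.

> **Algorithm 1.** While the current impression is not fully routed and has an unblocked neighbor, run a phase with the following walk. From each $u$, step according to $Q_u$ conditioned on the next node being unblocked.

*Proof of Theorem 3.* Let $S$ be the final set of saturated nodes. Define $e$ and $g$ with $D=V$ and $Z=\{t\}$. A killed walk that reaches $t$ either avoids $S$ or has a last node in $S$. Hence
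$$R(P^*,I)\le\Phi:=\sum_ie(i)+\sum_{v\in S}C_v\,e(v).\tag{1}$$

Every path from a blocked node to $t$ meets $S$, so $g$ vanishes on every node that is ever blocked. In particular, every impression with $e(i)>0$ is fully routed. Each $v\in S$ carries exactly $C_v$ units of the algorithm's flow. Therefore $\Phi$ is the integral, over the algorithm's flow, of the sum appearing in Lemma 10.

Suppose $\ln\eta\le1$. In every phase, Lemma 10 applies with $\zeta=\eta$ and $L=d$. Indeed, a path has at most $d+1$ steps, and if it has $d+1$, then its last node in $V$ has $t$ as its only out-neighbor. Here $x\le\tau\sinh1\le1.2\tau$, which gives
$$\Phi\le(1+2\tau)^2\,\mathrm{ALG}.\tag{2}$$
If $\ln\eta>1$, the sum has at most $d+1=1+\tau^2$ terms, each at most one, so (2) holds again. ∎

## B The Logarithmic Bound for Uniform Errors

### B.1 Blocks, Tiers and Tolls

Set
$$L=\lfloor\delta^{-2}\rfloor,\qquad K=\lceil d/L\rceil\le2\tau^2+1,\qquad J=\lceil\log_2(K+1)\rceil,\qquad c_j=\frac{2^j-1}K .$$
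Then $c_0=0$ and $c_J\ge1$.

Let $d_v$ be the largest number of nodes of $V$ on a path ending at $v$. For $1\le b\le K$, the *block* $V_b$ consists of the nodes with $(b-1)L<d_v\le bL$. A path meets each block in at most $L$ nodes, and these are consecutive. The sink and the impressions belong to no block.

Each node $v$ has *tiers* $0,\dots,J-1$, each of capacity $C_v/J$. Let $S_j$ be the set of nodes whose tier $j$ is full. Add a dummy tier $J$ with $S_J=\emptyset$, and put
$$\nu(v,j)=\min\{l\ge j:v\notin S_l\}.$$
A walk departs from its impression in tier $0$ and enters every block in tier $0$. If it arrives at $v$ in tier $j$, it uses tier $\nu(v,j)$ at $v$ and departs in that tier. If it leaves a block in tier $j$, it pays the *toll* $c_j$.

Let $\mathcal B_u$ be the set of distributions $\eta$-close to $Q_u$. Define values on arrival, $U$, and on departure, $F$, by
$$U(t,0)=1,\qquad U(v,j)=F(v,\nu(v,j)),\qquad F(u,j)=\max_{p\in\mathcal B_u}\sum_wp(w)\,W_{u,j}(w),$$
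where
$$W_{u,j}(w)=\begin{cases}U(w,j)&\text{if $u$ and $w$ lie in the same block},\\ (U(w,0)-c_j)^+&\text{otherwise.}\end{cases}$$
For finite $\eta$, a maximizer multiplies $Q_u$ by $\eta$ on the neighbors whose $W$-value exceeds a threshold, and by $1/\eta$ on the rest. It can be found by sorting.

Induction in reverse topological order gives three facts:

- all values lie in $[0,1]$;
- $F(v,J)=0$, because $c_J\ge1$;
- all values are non-increasing in $j$ and as the sets $S_l$ grow, because $c_j$ and $\nu$ are monotone.

> **Algorithm 2.** While the current impression $i$ is not fully routed and $F(i,0)>0$, run a phase with the following walk. When departing from $u$ in tier $j$, step according to a maximizer in $F(u,j)$, conditioned on $W_{u,j}(w)>0$. Recompute the values after each phase.

The walk only departs from states with $F>0$. It is therefore well defined, never uses tier $J$, and reaches $t$ through tiers that are not full.

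### B.2 Analysis

Let $A_{b,j}$ be the amount of the algorithm's flow that uses tier $j$ somewhere in $V_b$.

**Lemma 11.** $\displaystyle\sum_{b,j}\frac{2^j}KA_{b,j}\le3\,\mathrm{ALG}$.

*Proof.* Fix a phase. In a step from $(u,j)$, the conditioned mean of $W_{u,j}$ is at least $F(u,j)$. When $W_{u,j}(w)>0$, it equals the value of the next state minus the toll paid in this step. So the current value minus the tolls paid so far is a submartingale. It starts above zero and ends at one minus the total toll. The expected total toll is thus at most one.

A walk that leaves a block in tier $j$ uses only tiers $l\le j$ in that block, and $\sum_{l\le j}2^l/K=2c_j+1/K$. Summing over at most $K$ blocks gives at most $3$ per unit of flow in expectation. ∎

From now on, sets and values are the final ones unless we call them current. For $j<J$ and a block $V_b$, let $e_j$ and $g_j$ be the functions of Appendix A.1 for
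$$D=V_b,\qquad S=S_j\cap V_b,\qquad Z=\{w\notin V_b:U(w,0)>c_j\}.$$
In the expression $e_j(v)$, the block is the one containing $v$.

**Lemma 12.** $\displaystyle R(P^*,I)\le\mathrm{ALG}+\sum_{j<J}\frac{2^j}K\sum_{v\in S_j}C_v\,e_j(v)$.

*Proof.* Take the killed $P^*$-walk from an impression $i$. Assign it tiers using the final sets, allowing tier $J$. Give it the value $F$ of its departure state, the value $1$ at $t$, and the value $0$ once it is killed.

Since $P^*_u\in\mathcal B_u$, we have $P^*_uW_{u,j}\le F(u,j)$. After a step to $w$, the value is at most $W_{u,j}(w)$, unless the step leaves a block. In that case it is at most $W_{u,j}(w)+\min\{U(w,0),c_j\}$. Hence
$$\Pr[\text{the walk reaches }t]\le F(i,0)+\mathbb E\sum_{\text{block exits}}\min\{U(w,0),c_j\},\tag{3}$$
where $j$ is the tier of the exit and $w$ is the node entered. Since $c_{l+1}-c_l=2^l/K$,
$$\min\{U(w,0),c_j\}\le\sum_{l<j}\frac{2^l}K\,\mathbf 1[U(w,0)>c_l].$$

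A walk that exits $V_b$ in a tier above $l$ has departed from a node of $S_l\cap V_b$. Decompose according to the last such node. Over all impressions, the expected number of walks that exit $V_b$ in a tier above $l$ and enter a node with $U(w,0)>c_l$ is then at most
$$\sum_{v\in S_l\cap V_b}C_v\,e_l(v).$$

Finally, values only decrease over time, so every impression with $F(i,0)>0$ was fully routed. Thus $\sum_iF(i,0)\le\mathrm{ALG}$. Summing (3) over $i$ proves the lemma. ∎

**Lemma 13.** *For every $b$ and every $j<J$,* $\displaystyle\sum_{v\in S_j\cap V_b}C_v\,e_j(v)\le37J\,A_{b,j}$.

*Proof.* Each $v\in S_j$ carries $C_v/J$ units in tier $j$. Fix a phase, and follow its walk from the first node $X_0\in V_b$ at which it uses tier $j$, if there is one. Stop at the first time $T$ when it leaves $V_b$ or arrives in the current $S_j$. Within $V_b$, it uses tier $j$ exactly at $X_0,\dots,X_{T-1}$, and $T\le L$. It suffices to prove that, given $X_0$,
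$$\mathbb E\sum_{s<T}\mathbf 1_{S_j}(X_s)\,e_j(X_s)\le37 .$$
This is trivial if $L=1$, so assume $\ln\eta\le1$.

We first check that $g_j(w)>0$ implies that the current $W_{u,j}(w)$ is positive.

- If $w\notin V_b$, then $w\in Z$. The current $U(w,0)$ is at least the final one, which exceeds $c_j$.
- If $w\in V_b$, some path from $w$ stays in $V_b\setminus S_j$ until it enters $Z$. Since $Q$ is positive on every edge, backward induction along this path shows that the current $U(w,j)$ is positive.

Every member of $\mathcal B_u$ is $\eta^2$-close to $P^*_u$. So Lemma 10 applies with $x=\sqrt L\sinh(2\ln\eta)\le\sinh2<4$, and gives the bound $1+4+32=37$. ∎

*Proof of Theorem 4.* Lemmas 11–13 give $R(P^*,I)\le(1+111J)\,\mathrm{ALG}$. Moreover, $J\le\lceil\log_2(2\tau^2+2)\rceil$. ∎

*Proof of Corollary 5.* For $r=1,2,\dots$, define $\eta_r$ by $\sqrt d\ln\eta_r=2^{2^r}$. At the first $r$ with $\ln\eta_r\ge1$, set $\eta_r=\infty$ instead and stop.

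Simulate Algorithm 1, and Algorithm 2 for each $\eta_r$. Output $1-\beta$ times the flow of Algorithm 1, plus $\beta/(2r^2)$ times the flow for $\eta_r$ for each $r$. The coefficients sum to at most one, so the output is feasible.

The first $r$ with $\eta_r\ge\eta$ satisfies $r=1$ or $2^{2^{r-1}}<\tau$. By Theorem 4, this simulation contributes $\Omega(\beta/(r^22^r))\,R(P^*,I)$. Adding the guarantee of Theorem 3 completes the proof. ∎

## C Robustness to Average Errors

We view $f$ as a superposition of $P^f$-walks, with mass $f_i$ starting at impression $i$. Write $h_u^2=h^2(P_u^f,Q_u)$.

**Lemma 14.** *Let $\psi(z)=z-\lambda z^2$, where $0<\lambda\le1/2$. For distributions $p,q$ and a function $g$ with values in $[0,1]$,*
$$p\,\psi(g)\le\psi(qg)+\frac3\lambda\,h^2(p,q).$$

*Proof.* Let $m=qg$, $\sigma^2=p\,(g-m)^2$ and $h=h(p,q)$. Use the identity
$$p-q=2\sqrt p\,(\sqrt p-\sqrt q)-(\sqrt p-\sqrt q)^2 .$$
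By Cauchy–Schwarz and $|g-m|\le1$,
$$pg-m=\sum(p-q)(g-m)\le2\sqrt2\,h\sigma+2h^2 .$$
Since $0\le\psi'(m)\le1$,
$$p\,\psi(g)-\psi(m)=\psi'(m)(pg-m)-\lambda\sigma^2\le2\sqrt2\,h\sigma+2h^2-\lambda\sigma^2\le\Big(2+\frac2\lambda\Big)h^2\le\frac{3h^2}\lambda .\qquad∎$$

*Proof of Theorem 6, part 1.* Take $S$, $e$, $g$ and $\Phi$ from the proof of Theorem 3 with $P^*=Q$. Then (2) gives $\Phi\le\mathrm{ALG}$. Along a $P^f$-walk, Lemma 14 gives
$$\mathbb E[\psi(g(X_{s+1}))\mid X_s]\le\psi(e(X_s))+3h^2_{X_s}/\lambda .$$
Also $\psi(e(X_0))\le e(X_0)$, and $\psi(e(v))\le\psi(g(v))+\mathbf 1_S(v)e(v)$ for $v\in V$. The walk ends with $\psi(g(t))=1-\lambda$.

Sum over the steps and integrate over $f$, using $f_i\le1$ and $f_v\le C_v$. This yields
$$(1-\lambda)|f|\le\Phi+3\Lambda(f)|f|/\lambda .$$
Take $\lambda=\sqrt{3\Lambda(f)}$, or let $\lambda\to0$ if $\Lambda(f)=0$. If this choice exceeds $1/2$, the claimed bound is negative and holds trivially. ∎

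For part 2, give each node tiers $1,\dots,J$ of capacity $C_v/J$. Let $S_j$ be the set of nodes whose tier $j$ is full. Put $H_0=\{t\}$, and define the following for $j=1,\dots,J$.

- A *$j$-gate* is a node of $V$ with an out-neighbor in $H_{j-1}$. Every walk from $V$ meets one before reaching $t$.
- $q_j(v)$ is the probability that a $Q$-walk from $v$, stopped at its first $j$-gate, visits no node of $S_j$ after time $0$.
- $p_j(v)=q_j(v)\,\mathbf 1[v\notin S_j]$.
- $H_j=H_{j-1}\cup\{v:p_j(v)\ge1/2\}$.

Thus $q_j(v)=1$ at a $j$-gate, and $q_j(v)=Q_vp_j$ elsewhere. By induction on $j$, the gates and the sets $H_j$ only shrink over time. The *level* of a node of $H_J$ is the least $j$ such that it lies in $H_j$.

> **Algorithm 3.** While the current impression is not fully routed and has a neighbor in $H_J$, run a phase with the following walk. Step to such a neighbor. From a node $v$ of level $j\ge1$, perform a *leg*: follow the $Q$-walk to its first $j$-gate, conditioned on avoiding $S_j$, and use tier $j$ at every node of the leg. Then step from the gate into $H_{j-1}$. Repeat until reaching $t$.

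Each leg is conditioned on an event of probability at least $1/2$. Levels strictly decrease, so a path has at most one leg in each tier. From now on, all quantities are the final ones.

**Lemma 15.** *For every $j$,* $\displaystyle\sum_{v\in S_j}C_v\,q_j(v)\le2J\,\mathrm{ALG}$.

*Proof.* Consider a leg in tier $j$. Run an unconditioned $Q$-walk from its first node until the time $T$ of its first final $j$-gate. Decomposing at the last visit to $S_j$ gives
$$\mathbb E\sum_{s\le T}\mathbf 1_{S_j}(X_s)\,q_j(X_s)=\Pr[X_s\in S_j\text{ for some }s\le T]\le1 .$$
Every final gate was a gate when the leg was routed, so the leg stops no later than $T$. Conditioning at most doubles the expectation. Each $v\in S_j$ carries $C_v/J$ units in tier $j$, so integrating over the algorithm's flow proves the lemma. ∎

*Proof of Theorem 6, part 2.* Consider a $P^f$-walk from an impression that Algorithm 3 did not fully route. Such walks have total mass at least $|f|-\mathrm{ALG}$.

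Let $T_j$ be the first time at which the walk's position has an out-neighbor in $H_j$. The impression has no neighbor in $H_J$, so $1\le T_J\le\dots\le T_0$.

Fix $j\ge1$. By minimality of $T_j$, we have $X_{T_j}\notin H_j$, so $p_j(X_{T_j})<1/2$. The node $X_{T_{j-1}}$ is the walk's first $j$-gate, so $q_j(X_{T_{j-1}})=1$.

Use Lemma 14 with $\lambda=1/2$. For $T_j\le s<T_{j-1}$,
$$\mathbb E[\psi(p_j(X_{s+1}))\mid\text{past}]\le\psi(q_j(X_s))+6h^2_{X_s}.$$
At every node, $\psi(q_j)\le\psi(p_j)+\mathbf 1_{S_j}q_j$. The function $\psi$ is increasing on $[0,1]$, and $\psi(1)-\psi(1/2)=1/8$. Summing these inequalities gives
$$\frac18\le\mathbb E\sum_{s=T_j}^{T_{j-1}}\mathbf 1_{S_j}(X_s)\,q_j(X_s)+6\,\mathbb E\sum_{s=T_j}^{T_{j-1}-1}h^2_{X_s}.$$

The ranges of the last sum are disjoint for different $j$. Sum over $j$, integrate over the walks, and apply Lemma 15:
$$\frac J8\,(|f|-\mathrm{ALG})\le2J^2\,\mathrm{ALG}+6\Lambda(f)\,|f| .$$
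Rearranging proves the claim. ∎

## D Lower Bound Constructions

### D.1 Switches

Let $\ell=2r+1$ be odd. A *switch* of length $\ell$ has nodes $(s,c)$ for $0\le c\le s\le\ell$, and its entry is $(0,0)$.

For $s<\ell$, node $(s,c)$ has two private out-neighbors. The *left node* leads to $(s+1,c)$, and the *right node* leads to $(s+1,c+1)$. Node $(\ell,c)$ leads to the switch's right output if $c>\ell/2$, and to its left output otherwise. All capacities in a switch are infinite, and a path through it has $2\ell+1$ nodes.

In the networks below, no edge out of a branching node skips a layer. Plain proportional splitting therefore agrees with the DAG rule of [9].

**Lemma 16.** *Let $0\le\theta\le\min\{1/6,\ \delta\sqrt\ell/15\}$. There are weights in $[1,\eta]$ that send exactly a $\frac12+\theta$ fraction of the entering flow to a chosen output. Relative to the all-ones prediction, each unit of flow accumulates squared Hellinger distance at most $18\theta^2$ in the switch.*

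*Proof.* By symmetry, choose the right output. Give weight $\omega$ to the right nodes and weight $1$ to all others. Each choice goes right with probability $\frac12+x$, where $x=\frac12\tanh(\frac12\ln\omega)$. As $\omega$ ranges over $[1,\eta]$, the value $x$ covers $[0,\delta/5]$.

The right output receives the fraction $m(x)=\Pr[\mathrm{Bin}(\ell,\frac12+x)>\ell/2]$. We have $\binom{2r}r4^{-r}\ge(2\ell)^{-1/2}$. So for $0\le x\le1/(2\sqrt\ell)$,
$$m'(x)=\ell\binom{2r}r4^{-r}(1-4x^2)^r\ge\frac12\sqrt{\ell/2}\ge\frac{\sqrt\ell}3 .$$
Since $m(0)=1/2$, some $x\le3\theta/\sqrt\ell\le\min\{1/(2\sqrt\ell),\delta/5\}$ satisfies $m(x)=\frac12+\theta$.

Each choice has $h^2(p,q)\le\frac12\sum(p-q)^2/q=2x^2$. The total is at most $2\ell x^2\le18\theta^2$. ∎

### D.2 Small Errors

Take two nodes $v_1,v_2$ of capacity $M$, both leading to $t$ and serving as the outputs of a switch. Let $\theta$ be rational, and choose an integer $M$ such that $(\frac12\pm\theta)M$ are integers.

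First, $M$ impressions arrive at the entry of the switch. Next, a fair coin selects one of $v_1,v_2$. Then $(\frac12+\theta)M$ impressions arrive adjacent only to the selected node, and $(\frac12-\theta)M$ arrive adjacent only to the other. Biasing the switch by $\theta$ toward the other node routes all $2M$ impressions.

Suppose the algorithm sends $y_1+y_2\le M$ units to the two nodes before the coin is revealed. The final load of $v_j$ is at most $M$ if it is selected, and at most $y_j+(\frac12-\theta)M$ otherwise. Hence $\mathbb E[\mathrm{ALG}]\le(2-\theta)M$, and the ratio is at most $1-\theta/2$.

There is also a version of depth one, which omits the switch and makes the first impressions adjacent to both nodes. It admits every bias $\theta\le\delta/5$ with weights in $[1,\eta]$. For any bias $\theta<1/2$, its average error is at most $\theta^2$.

*Proof of Theorem 7 for $\tau\le1$ and for $\Lambda\le1$.* For part 1, choose a rational $\theta\in[\tau/50,\tau/40]$. If $d\le3$, use the version of depth one. Otherwise take the largest odd $\ell$ with $2\ell+2\le d$. Then $\ell\ge d/7$, so Lemma 16 applies.

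For part 2, use the version of depth one with a rational $\theta\in[\sqrt\Lambda/4,\sqrt\Lambda/3]$. ∎

### D.3 Large Errors

Let $\ell$ be the least odd integer with $\ell\ge7/\delta^2$. Then $\ell\le9/\delta^2$, and Lemma 16 permits a split of $\frac13:\frac23$.

**The network.** The network $G_0$ is a single node of capacity $2$, called a *cell*. The network $G_k$ consists of two *stages* in series. Each stage is a switch whose outputs enter two disjoint copies of $G_{k-1}$, followed by a node of infinite capacity that joins their exits. The exit of the whole network leads to $t$.

The depths satisfy $d_0=1$ and $d_k=2(d_{k-1}+2\ell+2)$. Thus
$$d_k\le(4\ell+5)2^k\le81\cdot2^k/\delta^2 .\tag{4}$$

**The instance.** The instance $I_0$ is one impression adjacent to the cell. To generate $I_k$, choose one of the two copies in the first stage uniformly at random and present $I_{k-1}$ in it. Then do the same, independently, in the second stage. Call the chosen copies, and $G_k$ itself, *active*. There are $2^k$ impressions.

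**Lemma 17.** *For every outcome of $I_k$, some weights in $[1,\eta]$ route all impressions, and their flow has average error at most $k$.*

*Proof.* We show by induction that suitable weights respect all capacities even if $2^k$ extra units enter $G_k$. This is clear for $k=0$.

Give weight one to every node in an inactive copy of $G_{k-1}$. Such a copy spreads its inflow evenly and can carry $2^k$ units.

In the first stage, split the extra flow evenly. The active copy receives $2^{k-1}$ units, as the induction requires. In total, $3\cdot2^{k-1}$ units leave the stage. In the second stage, send one third of this flow to the active copy and two thirds to the inactive one. They receive $2^{k-1}$ and $2^k$ units respectively, which completes the induction. Removing the extra flow only lowers the loads.

For each $1\le j\le k$, there are $2^{k-j}$ active copies of $G_j$. Each has one biased switch at its top level. This switch carries at most $3\cdot2^{j-1}$ units, at an error of at most $1/2$ per unit. The total error is at most $\frac34k2^k$. ∎

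**Lemma 18.** *Every randomized fractional online algorithm has $\mathbb E[\mathrm{ALG}]\le\frac8{k+4}\,2^k$ on $I_k$.*

*Proof.* Let $a_0=1$ and $a_k=a_{k-1}-a_{k-1}^2/4$. Assign lengths $y^k_v$ to the cells of $G_k$ as follows. Put $y^0=1$. In the first stage, put $y^k=\frac12(1-a_{k-1}/2)\,y^{k-1}$. In the second stage, put $y^k=\frac12y^{k-1}$. By induction, every path from the entry to the exit has length $a_k$, and $\sum_vy^k_v=2^ka_k$.

We claim that if the cells start with arbitrary residual capacities $z_v\ge0$, then any online algorithm routes at most $\sum_vy_v^kz_v$ units of $I_k$ in expectation. This is immediate for $k=0$.

For the inductive step, let $Y_1$ and $Y_2$ be the sums of $y_v^{k-1}z_v$ over the two copies in the first and second stage respectively. Let $X$ be the flow routed from impressions of the first stage. The active copy is uniform, so induction gives $\mathbb E X\le Y_1/2$.

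All of this flow crosses a copy in the second stage from entry to exit. It therefore reduces $Y_2$ by exactly $a_{k-1}X$. The second stage's instance is independent of the past, so its conditional expected contribution is at most $(Y_2-a_{k-1}X)/2$. The expected total is at most
$$\Big(1-\frac{a_{k-1}}2\Big)\frac{Y_1}2+\frac{Y_2}2=\sum_vy_v^kz_v .$$
This proves the claim.

With $z_v=2$, we obtain $\mathbb E[\mathrm{ALG}]\le2a_k2^k$. Finally, $1/a_k\ge1/a_{k-1}+1/4$, so $a_k\le4/(k+4)$. ∎

*Proof of Theorem 7 for $\tau\ge1$ and for $\Lambda\ge1$.* For part 1, take $k=\lfloor\log_2(\tau^2/81)\rfloor$. For part 2, take $\eta=e$ and $k=\lfloor\min\{\Lambda,\log_2(d/81)\}\rfloor$.

If $k<0$, the asymptotic claim is trivial. Otherwise, (4) bounds the depth by $d$. Lemmas 17 and 18 then give an outcome with the required error on which the expected ratio is at most $8/(k+4)$. ∎

### D.4 Consistent Algorithms

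*Proof of Theorem 8.* Let $K\ge2$ and $M=K^2$. Take nodes $v_1,\dots,v_K$ and $z_1,\dots,z_K$, all of capacity $M$. Each $z_j$ leads to $t$. Each $v_j$ leads into a switch with right output $z_j$ and left output $v_{j+1}$, where $v_{K+1}=t$.

Let the switch length be the least odd $\ell\ge25\delta^{-2}\ln K$. By Hoeffding's inequality, a bias of $\delta/5$ per choice sends at most a $1/M$ fraction to the disfavored output. By continuity, some $\omega\in[1,\eta]$ sends exactly this fraction. The predicted weights put $\omega$ on all left nodes, and the weights $\alpha^*$ put $\omega$ on all right nodes. All other weights equal one.

First present $M$ impressions at $v_1$. One possible continuation is $M-1$ impressions at each $z_j$. The predicted weights route this entire instance. So a consistent algorithm must, almost surely, route all of the first $M$ impressions and send at most one unit through each $z_j$. Every $v_j$ then has residual capacity at most $K$.

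Continue instead with $M-1$ impressions at each of $v_2,\dots,v_K$. Under $\alpha^*$, every $v_j$ carries $M$ units and passes one of them to $v_{j+1}$. All impressions are routed, so $\mathrm{OPT}\ge K(M-1)$. The algorithm routes at most $M+K^2=2M$ units, and its ratio is at most $3/K$.

The depth is $O(\delta^{-2}K\log K)$. When $\tau$ exceeds a suitable constant, we can therefore take $K=\Omega(\tau^2/\log2\tau)$. For smaller $\tau$ the claim is trivial. ∎
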